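# The Limits of Transfer Learning for Degree-Corrected Mixed Membership Networks with Persistent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transfer procedure of He, Qin and Tang for Degree-Corrected Mixed-Membership (DCMM) networks, the error bound for the private part of the target does not decrease with the number $M$ of networks. We show that whether this term can be improved is decided by the dependence between the networks. We study a sparse DCMM family on $d$ nodes with a fixed number of communities, shared random degree parameters, independent uniform memberships and known global constants. Let $D$ be the order of the degrees and $\lambda$ the private eigenvalue gap, with $\lambda^2\ge D\log^3d$.

For independent networks, the private rate $\sqrt D/\lambda$ is optimal. Suppose instead that each network reuses a common latent variable on each node pair with a fixed probability $\kappa\in(0,1)$. For $M\ge\log^3d$, the optimal rate is then $(\lambda M)^{-1/2}+\lambda^{-1}$ up to logarithms, and it is attained in polynomial time. The optimal Frobenius error for the target probability matrix becomes $\sqrt{D/M}+1$ up to logarithms, although it is $\sqrt D$ at both $\kappa=0$ and $\kappa=1$. We also prove a lower bound for every coupling that is independent across node pairs and does not involve the target memberships. It allows at most an exponential gain in $M$, never falls below $1/\lambda$, and is sharp for memberships over an explicit range of $M$.

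## 1 Introduction

Many network datasets record the same actors on several occasions, as in yearly observations of international trade. For such data, He, Qin and Tang (2026) proposed the transfer DCMM (TDCMM) procedure. It splits each eigenspace into a shared and a private part, learns the first from source networks, and learns the second from the target. Their bound for the target eigenspace has the form
$$
r(\theta)/d_p+\mathbf S+\mathbf F ,
$$
where $r(\theta)$ is the noise level and $d_p$ is the private eigenvalue gap. The terms $\mathbf S$ and $\mathbf F$ concern the shared part. The first term is unaffected by the number of sources.

One might expect this term to be the limit of transfer, since the sources know nothing about the private structure. However, the model only specifies the law of each network separately. In their trade example, the same twenty countries appear in five different years, and a pair with an unusually strong tie may be expected to keep it. A source then carries information about the *noise* in the target. This paper determines how much that information is worth in a concrete TDCMM family.

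### 1.1 Closely Related Works

For one DCMM network, Jin, Ke and Luo (2024) introduced Mixed-SCORE, and Ke and Wang (2022) obtained optimal membership rates. Transfer through an enlarged eigenvalue gap originates in Li et al. (2024). Minimax results are available for shared subspaces (Yang and Ma, 2025) and for transfer between nearby singular subspaces (Ma et al., 2026). Park and Arroyo (2026) proved a lower bound of single-layer order in a multilayer DCMM model. Where these works gain from additional datasets, the gain comes from similarity of the signals.

Dependent layers have also been studied. Pantazis et al. (2020) analyze correlated graphs with common latent positions. When all probability matrices coincide, our coupling is their single generator model. Pamfil, Howison and Porter (2019) use edge correlations for link prediction. Avrachenkov, Dreveton and Leskelä (2020) and Shi et al. (2026) study community detection with dependent layers. To our knowledge, neither faster rates for memberships that are independent of all sources nor a lower bound over couplings has appeared.

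Several ideas used below are classical. Subtracting coupled observations is the method of common random numbers (Glasserman and Yao, 1992), which is related to subtractive dithering (Gray and Stockham, 1993). The rates $n^{-1}$ and $(n\log n)^{-1/2}$ are familiar from nonregular estimation (Woodroofe, 1972; Ibragimov and Has'minskii, 1981). We also use a Nyström embedding, one-step updates, and the third-moment method for orienting a simplex (Anderson, Goyal and Rademacher, 2013).

### 1.2 Main Contributions

Write $\ell=\log d$ and
$$
\psi(N)=\{\lambda N\log(1+\lambda/N)\}^{-1/2}.
$$
We always have $\psi(N)\ge1/\lambda$, and $\psi(N)\asymp1/\lambda$ for $N\ge\lambda$. For the family (1) under Assumptions 1 and 2, we establish the following optimal rates. Each network has the same marginal law in all three rows.

| Coupling | Memberships | Eigenspace | Probability matrix | Validity |
|---|---|---|---|---|
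| Independent, $\kappa=0$ | $\sqrt D/\lambda$ | $\sqrt D/\lambda$ | $\sqrt D$ | up to constants, all $M$ |
| Fixed $0<\kappa<1$ | $\psi(M)$ | $\psi(M)$ | $\sqrt{D/M}+1$ | up to $O(\ell^{5/2})$, for $M\ge\ell^3$ |
| $\kappa=1$ | $\psi(M)$ | $\psi(M)+D^{-1/2}$ | $\sqrt D$ | up to constants, for $\ell^3\le M\le\lambda/\ell^5$ |

First, persistent edges improve the private term without any enlargement of the eigenvalue gap. When $\lambda\asymp D$, $M\ge D$ and $0<\kappa<1$, the error falls from $D^{-1/2}$ to $O(\ell^2/D)$. All node parameters of all networks are unknown. The first row is a routine benchmark, included for comparison.

Second, the benefit for the probability matrix is not monotone in the dependence. Its rate improves at every fixed intermediate $\kappa$ once $M$ and $D$ exceed a power of $\ell$, and it improves at neither endpoint.

Third, no admissible coupling (Section 2.2) gives a membership or eigenspace error of smaller order than $\psi(2^M)$. Thus the numerator in $r(\theta)/d_p$ can be reduced to a logarithmic factor, but not below a constant. For $\ell^3\le2^{M-3}\le\lambda/\ell^5$, we construct a coupling that attains $\psi(2^M)$ for memberships.

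### 1.3 Organization and Notations

***Organization***: Section 2 gives the model, Section 3 the estimators and Section 4 the theorems. Section 5 concludes. All proofs are in the appendices.

***Notations***: We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_k$ for the $k$-th singular value. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the number $K$ of communities and, in upper bounds, on $\kappa$. Throughout, $d$ is sufficiently large. "With high probability" means with probability $1-O(d^{-10})$. The exponent can be raised by enlarging constants, so we take polynomial union bounds without comment. A rotation is any orthogonal map.

## 2 Methodology

### 2.1 Review of TDCMM

We observe undirected networks $X_1,\dots,X_M$ without self-loops on the same $d$ nodes, where $X_1$ is the target. Each has independent edges with probability matrix
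$$
H_m=\Theta^m\Pi^mP^m(\Pi^m)^\top\Theta^m .
$$
Here $\Theta^m$ is diagonal, and the rows $\pi_i^m$ of $\Pi^m$ are probability vectors. Let $\Xi_m$ be an orthonormal basis of the column space of $H_m$. TDCMM assumes that these spaces approximately contain a common subspace.

We study the following family. Fix $K\ge2$ and put $q=K-1$. Let $v_1,\dots,v_K\in\mathbb R^q$ be the unit vertices of a regular simplex $\mathcal S$ centered at zero. It contains the ball of radius $1/q$. Set
$$
x_i^m=\sum_k\pi_i^m(k)v_k,\qquad t_{ij}^m=a_m+\langle x_i^m,x_j^m\rangle,\qquad H_{m,ij}=\rho\,\theta_i\theta_j(1+\beta t_{ij}^m).\tag{1}
$$
This is a DCMM model with $P^m_{kl}\propto1+\beta(a_m+\langle v_k,v_l\rangle)$. The offset $a_m$ adjusts the density of network $m$. Put
$$
D=d\rho,\qquad\lambda=D\beta,\qquad a=1/(32q).
$$

With $z_i^m=\theta_i(1,x_i^m)$ and $\Lambda_m=\operatorname{diag}(1+\beta a_m,\beta I_q)$, we have $H_{m,ij}=\rho(z_i^m)^\top\Lambda_mz_j^m$. Hence $\operatorname{span}(\theta)$ is shared exactly, and the other $q$ directions are private. Under our assumptions $r(\theta)\asymp\sqrt D$, and $d_p\asymp\lambda$ with high probability. The private term is therefore $\sqrt D/\lambda$.

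### 2.2 Couplings between Networks

Write $X_{1,ij}=1\{U^1_{ij}\le H_{1,ij}\}$. We call a coupling **admissible** if the following hold given $\theta$ and the source memberships:

1. The vectors $(U^1_{ij},X_{2,ij},\dots,X_{M,ij})$, $i<j$, are independent of each other and of $\Pi^1$.
2. $U^1_{ij}$ is uniform on $[0,1]$, and $X_{m,ij}$ is Bernoulli$(H_{m,ij})$ for $m\ge2$.

This includes every copula applied independently to the node pairs.

Our main example is the **$\kappa$-persistent** coupling. Each pair has a latent uniform variable $U_{ij}$. Independently over networks and pairs, $U^m_{ij}$ equals $U_{ij}$ with probability $\kappa$ and is a fresh uniform variable otherwise. Then
$$
X_{m,ij}=1\{U^m_{ij}\le H_{m,ij}\}.
$$
Only the edges are observed.

## 3 Algorithms

If two networks both reuse $U_{ij}$, they disagree on that pair with probability $|H_{m,ij}-H_{n,ij}|$. Their difference is therefore almost noiseless where the two probabilities cross. We locate these crossings with pilot estimates, regress on them, and repeat.

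We use at most the first $\lfloor D\rfloor$ networks, so assume $M\le D$ in this section. Let $T=\lceil\ell\rceil$, and partition the nodes into ordered blocks
$$
A_1,\dots,A_5,\ J_1,\dots,J_T,\ J_*,\ R,
$$
with $|A_k|\asymp|J_*|\asymp d$, $|J_s|\asymp d/\ell$ and $|R|=\lceil2d/3\rceil$. Estimates of $\theta_i$ are always clipped to $[1,2]$, and estimates of $x_i^m$ are projected on the unit ball. If a step is undefined, we return arbitrary values in these sets.

### 3.1 Initial Estimates

**Algorithm 1** (embedding of network $m$ from blocks $A,A'$).

1. Take the left singular vectors numbered $2,\dots,K$ of $X_m[A',A]$. Multiply their rows by $\sqrt{|A'|}$ and project each on a ball of large constant radius. Call the results $u_k$, $k\in A'$, and put $\omega_k=(1,u_k)$.
2. For $j\notin A$, compute $y_j=(\rho|A'|)^{-1}\sum_{k\in A'}X_{m,jk}\omega_k$.
3. Compute the lower triangular Cholesky factor $\hat L$ of $|A'|^{-1}\sum_{j\in A'}y_j\omega_j^\top$.
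4. Return $\Lambda_m^{-1/2}\hat L^{-1}y_j$ for $j\notin A\cup A'$.

The run with $(A_1,A_2)$ gives **proxies** $\tilde z_j^m$, which are noisy but nearly unbiased. The run with $(A_3,A_4)$ gives **pilots**. Its first coordinate for $m=1$ is $\hat\theta_j$. We align its last $q$ coordinates with those of the proxies by a least-squares rotation on $A_5$, and divide by $\hat\theta_j$ to obtain $\hat x_j^m$.

### 3.2 The Crossing Update

Fix a block $J$, a node $i$ in a later block, a network $m$ and a bandwidth $\delta$. Let $\hat t$ be computed from the current pilots. Let $\mathcal N$ contain the networks $n$ of parity opposite to $m$ with $\|\hat x_i^n\|\ge5/8$. For $j\in J$ and $n\in\mathcal N$, define
$$
\hat f_j^n=(\hat x_j^m,-\hat x_j^n),\qquad w_j^n=\delta^{-1}1\{|\hat t^m_{ij}-\hat t^n_{ij}|\le\delta,\ |\hat t^m_{ij}|\le4a\}.\tag{2}
$$

To suppress the noise from fresh variables, we use the sets
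$$
\mathcal K_\pm=\{k\le M:\ \pm(\hat t^k_{ij}-\hat t^m_{ij})\in[2\delta,3\delta]\}.
$$
Let $g_j=1$ if the pair $ij$ is an edge in some network of $\mathcal K_+$ and in no network of $\mathcal K_-$. Otherwise let $g_j=0$.

**Algorithm 2** (one update).

1. Form the residuals
$$
Y_j^n=\frac{g_j(X_{m,ij}-X_{n,ij})}{\kappa\rho\beta\hat\theta_i}-\langle(a_m,\hat x_i^m),\tilde z_j^m\rangle+\langle(a_n,\hat x_i^n),\tilde z_j^n\rangle .
$$
2. Compute
$$
G^n=\frac1{|J|}\sum_{j\in J}w_j^n\hat\theta_j\hat f_j^n(\hat f_j^n)^\top,\qquad\hat e^n=(G^n)^{-1}\frac1{|J|}\sum_{j\in J}w_j^n\hat f_j^nY_j^n .
$$
3. Add the first $q$ coordinates of $|\mathcal N|^{-1}\sum_{n\in\mathcal N}\hat e^n$ to $\hat x_i^m$.

For large constants $C_*$ and $C_0\ge2C_*$, put
$$
\varepsilon_*=C_*\ell^2\{(\lambda M)^{-1/2}+\lambda^{-1}\},\qquad\varepsilon_s=\max\{2^{-s}C_0/\ell,\ \varepsilon_*\}.
$$
In round $s=1,\dots,T$, we apply Algorithm 2 simultaneously to all networks and all later nodes, with $J=J_s$ and $\delta=8\varepsilon_{s-1}+2\ell^2/M$.

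If $\kappa=1$ and $M\le\lambda/\ell^5$, we add a **final update** with $J=J_*$ and $g_j\equiv1$. Its weights are the average of (2) over the dyadic $\delta\in[8\varepsilon_*,1/M]$.

We run the procedure twice, taking $R$ to be the first and then the last $\lceil2d/3\rceil$ nodes. The two outputs are aligned by a least-squares rotation on their overlap. Appendix B.5 converts the resulting positions into estimates of $\Pi^1$, $\Xi_1$ and $H_1$.

## 4 Statistical Theory

### 4.1 Basic Assumptions

**Assumption 1.** The $\theta_i$ are uniform on $[1,2]$, and the $\pi_i^m$ are uniform on the probability simplex. All are independent and unobserved. The coupling and the constants $K,\rho,\beta,a_m$ are known, with $0<\beta\le1/8$ and $(-1)^ma_m\in[a,2a]$.

**Assumption 2.** $D\beta^2\ge\ell^3$ and $D\le d^{1/3}$.

Under Assumption 1 the sources are jointly independent of $\Pi^1$. The condition on $a_m$ gives two groups of networks with different densities, which makes the regressions nonsingular. Assumption 2 requires sparsity and a signal above the spectral threshold. It allows $\beta\to0$.

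In this family $d_p$ has the same order as the smallest nonzero eigenvalue of $H_1$. The gap separation in Assumption 4 of He, Qin and Tang is therefore absent, and none of the gains below comes from it.

We consider the optimal risks
$$
\mathcal R_\Pi=\inf\mathbb E\min_\sigma\frac{\|\hat\Pi\sigma-\Pi^1\|_F}{\sqrt d},\qquad
\mathcal R_\Xi=\inf\mathbb E\|\hat\Xi\hat\Xi^\top-\Xi_1\Xi_1^\top\|_F,\qquad
\mathcal R_H=\inf\mathbb E\|\hat H-H_1\|_F .
$$
The infima are over all estimators, and $\sigma$ ranges over permutation matrices. The expectations include the node parameters, so our lower bounds are also minimax lower bounds.

### 4.2 Lower Bounds

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $M\ge2$.

(i) For independent networks, $\mathcal R_\Pi,\mathcal R_\Xi\gtrsim\sqrt D/\lambda$ and $\mathcal R_H\gtrsim\sqrt D$.

(ii) For the $\kappa$-persistent coupling with any $\kappa\in[0,1]$, put $M_\kappa=1+(1-\kappa)M$. Then
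$$
\mathcal R_\Pi\gtrsim\psi(M),\qquad\mathcal R_\Xi\gtrsim\psi(M)+(DM_\kappa)^{-1/2},\qquad\mathcal R_H\gtrsim\lambda\psi(M)+\sqrt{D/M_\kappa}.
$$

(iii) For every admissible coupling,
$$
\min\{\mathcal R_\Pi,\ \mathcal R_\Xi,\ \mathcal R_H/\lambda\}\gtrsim\psi(2^M)\ge1/\lambda .
$$

Apart from the two terms involving $M_\kappa$, the proof allows the estimator to know $\theta$ and every source probability matrix. Better estimation of the shared subspace therefore cannot overcome these bounds.

### 4.3 Upper Bounds

**Theorem 2.** Let Assumptions 1 and 2 hold. The following upper bounds are attained in polynomial time.

(i) From the target alone, $\mathcal R_\Pi,\mathcal R_\Xi\lesssim\sqrt D/\lambda$ and $\mathcal R_H\lesssim\sqrt D$.

(ii) For the $\kappa$-persistent coupling with fixed $\kappa\in(0,1)$ and $M\ge\ell^3$,
$$
\mathcal R_\Pi,\mathcal R_\Xi\lesssim\ell^2\Big(\frac1{\sqrt{\lambda M}}+\frac1\lambda\Big),\qquad\mathcal R_H\lesssim\ell^2\Big(\sqrt{\frac DM}+1\Big).
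$$

(iii) For $\kappa=1$ and $\ell^3\le M\le\lambda/\ell^5$,
$$
\mathcal R_\Pi\lesssim\psi(M),\qquad\mathcal R_\Xi\lesssim\psi(M)+D^{-1/2}.
$$

Theorems 1 and 2 give the table in Section 1.2. Reused variables sharpen the estimates of the private memberships, while fresh variables sharpen those of the shared degrees. A faster rate for $H_1$ needs both. Independent networks supply only the second, and fully persistent networks supply only the first.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\ell^3\le2^{M-3}\le\lambda/\ell^5$. There is an admissible coupling for which $\mathcal R_\Pi\asymp\psi(2^M)$.

This coupling is artificial. It shows that both the exponential dependence on $M$ and the logarithm in Theorem 1(iii) are correct.

## 5 Conclusions and Future Work

In the family (1), the private term of TDCMM is optimal for independent networks. Partial persistence reduces it to $1/\lambda$ up to logarithms when there are enough sources, and no admissible coupling goes further.

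Our upper bounds use the known constants and the distributions in Assumption 1. We have not treated general DCMM parameters, unknown $\kappa$ or a bounded number of persistent sources. The logarithmic gap for $0<\kappa<1$ also remains open. The algorithms are designed for the proofs and have not been tested numerically.

## Appendix A. Proof of Theorem 1

Write $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $\operatorname{TV}\le\operatorname{Hel}$.

**Lemma 1.** Let $U$ be uniform on $[0,1]$, and let $W$ be any jointly distributed variable with at most $N$ values. Let $P_p$ be the law of $(W,1\{U\le p\})$. For $[p_0,p_1]\subset[0,1]$ and $0<\eta\le p_1-p_0$,
$$
\int_{p_0}^{p_1-\eta}\operatorname{Hel}^2(P_p,P_{p+\eta})\,dp\le4N\eta^2\log\Big(1+\frac{p_1-p_0}{N\eta}\Big).
$$

*Proof.* Fix a value $w$. Put $F(p)=\mathbb P(p_0<U\le p,\ W=w)$ and $\alpha=F(p+\eta)-F(p)$. Since $\alpha\le\min\{\eta,F(p+\eta)\}$, the atom $(w,1)$ contributes at most
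$$
\frac{\alpha^2}{F(p+\eta)}\le\frac{2\eta\alpha}{\eta+F(p+\eta)}\le2\eta\int_p^{p+\eta}\frac{dF(u)}{\eta+F(u)} .
$$
Its integral over $p$ is at most $2\eta^2\log(1+F(p_1)/\eta)$. The numbers $F(p_1)$ sum over $w$ to $p_1-p_0$, so Jensen's inequality gives half of the stated bound. The atoms $(w,0)$ give the other half by reflection. ∎

**Step 1: a shift argument.** Let $b=q^{-3/2}$. Suppose a scalar parameter $s$ has prior density at least $1/2$ on an interval of length $b$. Suppose also that, for some $\varepsilon\le b/2$,
$$
\int\operatorname{Hel}^2(P_s,P_{s+\varepsilon})\,ds\le b/8,\tag{3}
$$
where both $s$ and $s+\varepsilon$ lie in that interval. The average total variation distance is then at most $1/2$. Integrating
$$
\mathbb E_s|\hat s-s|+\mathbb E_{s+\varepsilon}|\hat s-s-\varepsilon|\ge\varepsilon\{1-\operatorname{TV}(P_s,P_{s+\varepsilon})\}
$$
gives $\mathbb E|\hat s-s|\gtrsim\varepsilon$ for every estimator.

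**Step 2: memberships.** Let $s$ be the first coordinate of $x_i^1$, and reveal every other parameter. The cube $[-b/2,b/2]^q$ lies in $\mathcal S$. With probability at least $c$, the other coordinates of $x_i^1$ lie in $[-b/2,b/2]$, and the prior condition of Step 1 then holds.

Only pairs containing $i$ depend on $s$. Each $H_{1,ij}$ is affine in $s$, with slope at most $4\rho\beta$ in absolute value. If the side information on each pair has at most $N$ values, Lemma 1 bounds the integral in (3) by
$$
16\lambda N\varepsilon^2\log\{1+1/(N\varepsilon)\}.
$$
Take $\varepsilon=c\psi(N)$ with $c<1$. Since $\psi(N)\ge1/\lambda$ and $\log(1+y/c)\le c^{-1}\log(1+y)$, this is at most $16c$. For small $c$, we obtain a lower bound of order $\varepsilon_x=\psi(N)$.

For any admissible coupling, the source edges take at most $2^M$ values, so we may take $N=2^M$.

For the persistent coupling, also reveal which networks reuse $U_{ij}$, and reveal the fresh variables of the sources. The variable $U^1_{ij}$ remains uniform. The source edges are then determined by $\#\{m\ge2:U_{ij}\le H_{m,ij}\}$, so we may take $N=M$.

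For independent networks, each pair contributes at most $C\rho\beta^2\varepsilon^2$ to $\operatorname{Hel}^2$. We may then take $\varepsilon_x=\sqrt D/\lambda$.

**Step 3: degrees.** Under the persistent coupling, let $s=\theta_i$. Reveal all other parameters and the reuse indicators. Each pair involves on average at most $M_\kappa$ independent uniform variables.

For each such variable $U$, the edges it generates are functions of $B=1\{U\le2\rho\theta_i\theta_j\}$ and $BU/(\rho\theta_i\theta_j)$. Given $B$, the law of the second quantity does not depend on $\theta_i$. Each variable thus contributes at most $C\rho\varepsilon^2$ to $\operatorname{Hel}^2$. Step 1 gives a lower bound of order $\varepsilon_\theta=(DM_\kappa)^{-1/2}$.

**Step 4: the three losses.** Reveal the parameters of the first $\lfloor d/2\rfloor$ nodes. Let $x$ and $Z$ have rows $x_i^1$ and $z_i^1$. Steps 2 and 3 apply conditionally to every remaining node. By Cauchy–Schwarz,
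$$
\mathbb E\|\hat x-x\|_F\gtrsim\sqrt d\,\varepsilon_x,\qquad\mathbb E\|\hat\theta-\theta\|\gtrsim\sqrt d\,\varepsilon_\theta.\tag{4}
$$

With probability at least $1/2$, the revealed part $Z_0$ of $Z$ satisfies $\sigma_K(Z_0)\ge c\sqrt d$. Fix such a $Z_0$, and let $Z,Z'$ be two candidates that extend it. For any $K\times K$ matrix $G$, we have $\|Z_0(G-I)\|_F\le\|ZG-Z'\|_F$. Hence
$$
\|Z-Z'\|_F\le C\min_G\|ZG-Z'\|_F\le C\sqrt d\,\|\Xi\Xi^\top-\Xi'\Xi'^\top\|_F .
$$
The left side dominates $c(\|\theta-\theta'\|+\|x-x'\|_F)$. When $\theta$ is also revealed, the middle term is at most $C\min_\sigma\|\Pi\sigma-\Pi'\|_F$. Finally,
$$
\|H-H'\|_F\ge\rho\|(Z-Z')\Lambda_1Z_0^\top\|_F\gtrsim\rho\sqrt d\,\big(\|\theta-\theta'\|+\beta\|x-x'\|_F\big).
$$
Replace any estimator by a nearest candidate in the relevant loss. This at most doubles the loss, so (4) proves all three parts. ∎

## Appendix B. Proof of Theorem 2

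We use the Bernstein, Chernoff, Hoeffding and Wedin inequalities, together with three facts.

- A graph with independent edges of probability at most $CD/d$, where $D\ge\ell$, satisfies $\|X-\mathbb EX\|\lesssim\sqrt D$ with high probability (Lei and Rinaldo, 2015, Theorem 5.2).
- For $d\times q$ matrices, $\min_O\|\hat x-xO\|_F\le C\|\hat x\hat x^\top-xx^\top\|_F/\sigma_q(x)$, where $O$ ranges over rotations (Tu et al., 2016, Lemma 5.4).
- Suppose two matrices are within Frobenius distance $e$ of rotations of a matrix with $\sigma_q\ge c\sqrt d$. By the triangle inequality, least squares recovers the relative rotation within $Ce/\sqrt d$.

Discarding networks beyond $\lfloor D\rfloor$ does not change the claimed orders. In B.1–B.4 we therefore assume $\ell^3\le M\le D$ and $\kappa>0$. Note that $M\rho\le1/D$.

### B.1 Regularity of the Parameters

For given $i$ and $m$, write $\tau_j^n=t^m_{ij}-t^n_{ij}$ and $f_j^n=(x_j^m,-x_j^n)$.

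**Lemma 2.** With high probability, the following hold.

(a) On each of the fixed node sets of size $\asymp d$ that we use, the averages of $\theta_k-3/2$, $\theta_kx_k^m$ and $\theta_k^2x_k^m$ are $O(\sqrt{\ell/d})$. The average of $x_k^m(x_k^m)^\top$ is $\succeq cI$.

(b) For each $i$ and each parity, at least $cM$ networks $n$ of that parity have $\|x_i^n\|\ge3/4$.

(c) Let $i\ne j$, and let $I$ be an interval with $|I|\ge\ell^2/M$. The number of $n$ with $\|x_i^n\|\ge1/2$ and $t^n_{ij}\in I$ is at most $CM|I|$. It is at least $cM|I|$ if $I\subset[-5a,5a]$.

(d) Let $J$ be one of the $J$-blocks and $i\notin J$. Let $m,n$ have opposite parity, with $\|x_i^n\|\ge1/2$. For all $\delta\in[1/\lambda,a]$,
$$
\sum_{j\in J}1\{|\tau_j^n|\le\delta\}\le C\delta|J|,\qquad\sum_{j\in J}1\{|\tau_j^n|\le\delta,\ |t^m_{ij}|\le3a\}f_j^n(f_j^n)^\top\succeq c\delta|J|I .
$$

*Proof.* Parts (a) and (b) follow from Hoeffding's inequality.

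Given $x_i^n$ with norm at least $1/2$, the variable $t^n_{ij}$ has a density bounded above by $C$, and bounded below by $c$ on $[-6a,6a]$. These variables are conditionally independent over $n$. Part (b) and Chernoff's inequality, applied on a grid of mesh $\ell^2/(4M)$, give (c).

For (d), condition on node $i$. The density bound gives the first inequality in expectation. For the second, put $\alpha=a_m-a_n$ and $p=(x_i^m,x_i^n)$. Then $\tau_j^n=\alpha+\langle p,f_j^n\rangle$ and $2a\le|\alpha|\le4a$. The point
$$
f^\circ=(0,-\alpha x_i^n/\|x_i^n\|^2)
$$
satisfies $\langle p,f^\circ\rangle=-\alpha$ and $\|f^\circ\|\le8a$.

Consider the cylinder centered at $f^\circ$ with axis $p$, radius $a/2$ and half-height $\delta/2$. It lies in the support of the uniform vector $f_j^n$ and has probability at least $c\delta$. Both conditions in the indicator hold on it. The second moment matrix of its uniform law dominates $f^\circ f^{\circ\top}+cP_{p^\perp}$, where $P_{p^\perp}$ projects on the complement of $p$. This matrix is $\succeq c'I$, because $|\langle p,f^\circ\rangle|\ge2a$. So the second inequality also holds in expectation.

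For dyadic $\delta$, Hoeffding's inequality bounds the deviations of the averages by $C\ell/\sqrt d=o(1/\lambda)$. Monotonicity extends the result to all $\delta$. ∎

### B.2 The Initial Estimates

**Lemma 3.** With high probability there are rotations $O_m$ with the following properties.

(a) Given the parameters and the pairs within $A_1\cup A_2$, we have $\tilde z_j^m=\sum_{k\in A_2}b_k^mX_{m,jk}$ with fixed coefficients $\|b_k^m\|\le C/\lambda$. Its conditional mean is $\theta_j(1,O_mx_j^m)+O(1/\lambda)$.

(b) For all nodes after $A_5$, $|\hat\theta_j-\theta_j|\le C\sqrt{\ell/D}$ and $\|\hat x_j^m-O_mx_j^m\|\le C/\ell$.

*Proof.* Drop the index $m$, and let $Y_A$ have rows $\theta_kx_k$, $k\in A$. Then
$$
H[A',A]=\rho(1+\beta a_m)\theta_{A'}\theta_A^\top+\rho\beta Y_{A'}Y_A^\top .
$$
By Lemma 2(a), making each $Y$ orthogonal to the corresponding $\theta$ changes this matrix by $o(\lambda)$. The resulting matrix has $q$ singular values of order $\lambda$, separated from the largest one by $cD$. The noise has norm $O(\sqrt D)=o(\lambda)$.

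Wedin's theorem therefore gives $\sum_k\|u_k-G\theta_kx_k\|^2=o(d)$ for a matrix $G$ with singular values of order one. Projection on a large enough ball preserves this bound. Hence
$$
B=|A'|^{-1}\sum_{k\in A'}\omega_kz_k^\top
$$
is bounded, has well-conditioned diagonal blocks, and has upper right block $O(\sqrt{\ell/d})$. Its singular values are of order one.

Let $LL^\top=B\Lambda B^\top$ be the Cholesky factorization, so that $\|L^{-1}\|\le C\beta^{-1/2}$. Given the parameters, the pairs within $A'$ are independent of the $\omega_k$. Bernstein's inequality gives
$$
\|\hat L\hat L^\top-LL^\top\|\le C\eta,\qquad\eta=\sqrt{\ell/(dD)},
$$
where the missing diagonal contributes only $O(1/d)$. Thus $L^{-1}\hat L$ is the Cholesky factor of $I+O(\eta/\beta)$, and $\hat L^{-1}L=I+O(\eta/\beta)$.

The matrix $Q=L^{-1}B\Lambda^{1/2}$ is orthogonal. Its first row is a positive multiple of the first row of $B\Lambda^{1/2}$. So $Q$ is within $C\sqrt{\beta\ell/d}$ of $\operatorname{diag}(1,O_m)$ for some rotation $O_m$.

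The conditional mean of the output is $\Lambda^{-1/2}\hat L^{-1}LQ\Lambda^{1/2}z_j$. Its distance from $\operatorname{diag}(1,O_m)z_j$ is at most
$$
C\big(\eta\beta^{-3/2}+\sqrt{\ell/d}\big)\le C/\lambda,
$$
by Assumption 2. The coefficient of each edge has norm at most $C/\lambda$, and its first coordinate is at most $C/D$. This proves (a).

Bernstein's inequality now bounds the error of either run by $C\sqrt{D\ell}/\lambda\le C/\ell$. It bounds the error of the first coordinate by $C\sqrt{\ell/D}$. Alignment on $A_5$ gives (b). ∎

In B.3 and B.4 we write $x_j^m$ for $O_mx_j^m$. This changes neither the $t^m_{ij}$ nor the conclusions of Lemma 2.

### B.3 The Iteration

Consider an update with block $J$. Let $\mathcal F$ be generated by the parameters and the observed pairs with an endpoint before $J$, except those joining $A_2$ to $J$ or to later blocks. The current pilots are $\mathcal F$-measurable. Given $\mathcal F$, the pairs in $A_2\times J$ and $\{i\}\times J$ are independent and keep their original laws.

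We condition on $\mathcal F$ and assume the conclusions of Lemmas 2 and 3. We also assume that all pilots in $J$ and later blocks have error at most $\varepsilon\le C_0/\ell$. Then $|\hat t-t|\le2\varepsilon$.

**Lemma 4.** Suppose the weights are an average of (2) over bandwidths in $[\max(8\varepsilon,2/\lambda),\bar\delta]$, where $\bar\delta\le a/3$. Suppose that whenever $w_j^n>0$,
$$
\mathbb E[g_j(X_{m,ij}-X_{n,ij})]=\kappa(H_{m,ij}-H_{n,ij})\{1+O(1/D)\}.\tag{5}
$$
Then, with high probability, the updated pilot has error at most
$$
C\big(\varepsilon^2+\bar\delta\sqrt{\ell/D}+1/\lambda\big)+\|\Psi-\mathbb E\Psi\|,\tag{6}
$$
where, for $\mathcal F$-measurable vectors with $\|c_j^n\|\le C$,
$$
\Psi=\frac1{\rho\beta|J||\mathcal N|}\sum_{j\in J}\sum_{n\in\mathcal N}c_j^nw_j^ng_j(X_{m,ij}-X_{n,ij}).
$$

*Proof.* By Lemma 2(b), $|\mathcal N|\ge cM$. Every $n\in\mathcal N$ has $\|x_i^n\|\ge1/2$. The indicator in (2) lies between $1\{|\tau_j^n|\le\delta/2,\ |t^m_{ij}|\le3a\}$ and $1\{|\tau_j^n|\le2\delta\}$. Lemma 2(d) and $\varepsilon=o(1)$ therefore give
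$$
w_j^n\le\lambda,\qquad\sum_jw_j^n\le C|J|,\qquad G^n\succeq cI.\tag{7}
$$

Let $e^n=(x_i^m-\hat x_i^m,\ x_i^n-\hat x_i^n)$. When $w_j^n>0$, we have $|\tau_j^n|\le2\bar\delta$. Lemma 3 and (5) then give
$$
\mathbb EY_j^n=\theta_j\langle f_j^n,e^n\rangle+O\big(\bar\delta\sqrt{\ell/D}+1/\lambda\big).
$$
Replacing $\theta_jf_j^n$ by $\hat\theta_j\hat f_j^n$ costs $O(\varepsilon^2+\varepsilon\sqrt{\ell/D})$. By (7), $\|\mathbb E\hat e^n-e^n\|$ is bounded by the first term of (6).

It remains to separate the two sources of fluctuation. For each of the networks $m$ and $n$, the proxies contribute a linear form in independent centered edges. By Lemma 3(a) and (7), its coefficients are at most $C/|J|$ and its variance is at most $CD/(\lambda|J|)$. Since $\ell D\lambda\le|J|$, Bernstein's inequality bounds it by $C/\lambda$. The remaining fluctuation, averaged over $n$, is $\Psi-\mathbb E\Psi$. Projection on the unit ball cannot increase the error. ∎

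**Lemma 5.** After $T$ rounds, with high probability, $\|\hat x_i^m-x_i^m\|\le\varepsilon_*$ for all $m$ and all $i\in J_*\cup R$.

*Proof.* Take $\varepsilon=\varepsilon_{s-1}$ and $\delta=8\varepsilon+2\ell^2/M=O(1/\ell)$. Fix $j,n$ with $w_j^n>0$, and drop the subscript $ij$. Define
$$
V=\beta^{-1}\{U/(\rho\theta_i\theta_j)-1\}.\tag{8}
$$
Its density is at most $4\rho\beta$. Given $V$, the edges in different networks are independent, with means $\kappa1\{V\le t^k\}+(1-\kappa)H_k$.

Since $|\hat t-t|\le\delta/4$, every $k\in\mathcal K_\pm$ has $\pm(t^k-\hat t^m)\in[7\delta/4,13\delta/4]$. Conversely, $\pm(t^k-\hat t^m)\in[9\delta/4,11\delta/4]$ implies $k\in\mathcal K_\pm$. Lemma 2(c) gives $|\mathcal K_\pm|\ge c\ell^2$.

Consider the event that each of $\mathcal K_\pm$ contains a network that reuses $U$, and that no fresh variable produces an edge. It is independent of $V$, and it fails with probability at most $2(1-\kappa)^{c\ell^2}+CM\rho\le C/D$. Hence $\gamma(V)=\mathbb P(g_j=1\mid V)$ satisfies
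$$
\gamma(V)\ge1-C/D\ \text{ if }|V-\hat t^m|\le5\delta/4,\qquad\gamma(V)\le C/D\ \text{ if }|V-\hat t^m|>13\delta/4 .
$$
In particular, $\mathbb E\gamma(V)\le C/D$.

Neither $m$ nor $n$ belongs to $\mathcal K_\pm$. Conditional independence gives
$$
\mathbb E[g_j(X_m-X_n)]=\kappa\,\mathbb E\big[\gamma(V)(1\{V\le t^m\}-1\{V\le t^n\})\big]+(1-\kappa)(H_m-H_n)\mathbb E\gamma(V).
$$
Both $t^m$ and $t^n$ lie within $5\delta/4$ of $\hat t^m$, so (5) follows. In the same way, using $\delta\ge1/\lambda$,
$$
\mathbb E[g_j(X_m-X_n)^2]\le C\rho\beta\delta+(C/D)(H_m+H_n)\le C\rho\beta\delta .
$$

Lemma 2(c) gives $|\mathcal N|^{-1}\sum_nw_j^n\le C$ for every $j$. The summands of $\Psi$ indexed by $j$ are therefore bounded by $C\ell/\lambda$, and they are independent. By Minkowski's inequality, their total variance is at most $C\ell\delta/\lambda$. Bernstein's inequality and (6) bound the new error by
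$$
C\big(\varepsilon^2+\ell\sqrt{\delta/\lambda}+\ell^2/\lambda\big)\le\varepsilon/4+\varepsilon_*/4\le\varepsilon_s .
$$
Here we used $C\ell\sqrt{8\varepsilon/\lambda}\le\varepsilon/8+C'\ell^2/\lambda$ and took $C_*$ large. Lemma 3(b) starts the induction, and $\varepsilon_T=\varepsilon_*$. ∎

### B.4 The Final Update

Let $\kappa=1$ and $\ell^3\le M\le\lambda/\ell^5$. Then $1/(M\varepsilon_*)\gtrsim(\lambda/M)^{1/10}$. The number $\nu$ of dyadic bandwidths therefore satisfies $\nu\gtrsim\log(1+\lambda/M)$.

Equation (5) holds exactly with $g_j\equiv1$. Take $\varepsilon=\varepsilon_*$ and $\bar\delta=1/M$ in Lemma 4. The first term of (6) is $O(\psi(M))$, because $\psi(M)\ge\max\{(\lambda M\ell)^{-1/2},1/\lambda\}$, $\lambda M\ge\ell^{11}$ and $M\ge\ell^3$.

All networks now threshold the same variable, so
$$
\mathbb E\big[\,|X_m-X_n|\,|X_m-X_{n'}|\ \big|\ \mathcal F\big]\le4\rho\beta\min(|\tau_j^n|,|\tau_j^{n'}|).
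$$
For $n$ of parity opposite to $m$, put $I^n_{j,\delta}=1\{|\tau_j^n|\le2\delta,\ \|x_i^n\|\ge1/2\}$. On the event of Lemmas 2, 3 and 5, the conditional variance of $\Psi$ is at most
$$
\frac C{\rho\beta|J|^2M^2\nu^2}\sum_{j\in J}\sum_{n,n'}\sum_{\delta,\delta'}\frac{I^n_{j,\delta}I^{n'}_{j,\delta'}}{\max(\delta,\delta')}.\tag{9}
$$

This bound depends only on the memberships, and we take its unconditional expectation. Given node $i$ and $x_j^m$, the relevant $\tau_j^n$ are independent and have bounded densities. The numerator thus has expectation at most $C\min(\delta,\delta')$ if $n=n'$, and at most $C\delta\delta'$ otherwise. Since
$$
\sum_{\delta,\delta'}\frac{\min(\delta,\delta')}{\max(\delta,\delta')}\le3\nu,\qquad\sum_{\delta,\delta'}\min(\delta,\delta')\le\frac CM,
$$
and $|J|\asymp d$, the expectation of (9) is at most $C/(\lambda M\nu)\le C\psi(M)^2$. The final positions therefore have root mean square error $O(\psi(M))$.

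### B.5 Completion of the Proof

Suppose we have estimates of the $x_i^1$, up to one rotation, with root mean square error $\varepsilon_x$. Suppose also that we have estimates of the $\theta_i$ with root mean square error $\varepsilon_\theta$. Aligning the two runs preserves the order of $\varepsilon_x$. Failure events are negligible because all estimates are bounded.

**Eigenspace and probability matrix.** Use the span of the matrix with rows $\hat\theta_i(1,\hat x_i^1)$, and plug the estimates into (1). Since $\sigma_K(Z)\ge c\sqrt d$ with high probability,
$$
\mathcal R_\Xi\lesssim\varepsilon_x+\varepsilon_\theta,\qquad\mathcal R_H\lesssim\lambda\varepsilon_x+D\varepsilon_\theta.\tag{10}
$$

**Memberships.** For $K=2$ the rotation is a relabeling. For $K\ge3$, the Dirichlet moments give
$$
\mu=\mathbb Ex^{\otimes3}=\frac2{K(K+1)(K+2)}\sum_kv_k^{\otimes3}.
$$
At a critical point of $\sum_k\langle v_k,u\rangle^3$ on the sphere, the numbers $\langle v_k,u\rangle$ take two values. If $j$ of them are positive, the critical value is proportional to $(K-2j)/\sqrt{j(K-j)}$. The maximizers are therefore exactly the $v_k$, and the rotations fixing $\mu$ are exactly the relabelings.

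The orbit map of a compact Lie group, taken modulo the stabilizer, is a smooth embedding and hence bi-Lipschitz. Choose $O'$ in a $d^{-1}$-net of the rotations to minimize $\|d^{-1}\sum_i(O'\hat x_i^1)^{\otimes3}-\mu\|$. It undoes the unknown rotation up to a relabeling, with expected error $O(\varepsilon_x+d^{-1/2})$. Taking barycentric coordinates gives
$$
\mathcal R_\Pi\lesssim\varepsilon_x+d^{-1/2},\tag{11}
$$
and $d^{-1/2}\le1/\lambda$.

**Parts (i) and (iii).** Given node $i$, its target degree is binomial with mean $\frac32(d-1)\rho(1+\beta a_1)\theta_i$. Rescaling it gives $\varepsilon_\theta\lesssim D^{-1/2}$. Together with B.4, (10) and (11), this proves (iii).

For (i), the best rank-$K$ approximation $\hat H$ of $X_1$ has Frobenius error $O(\sqrt D)$. The matrix with entries $\{\hat H_{ij}/(\rho\hat\theta_i\hat\theta_j)-1\}/\beta-a_1$ then estimates $xx^\top$ with root mean square Frobenius error $O(d\sqrt D/\lambda)$. Factoring its nearest positive semidefinite matrix of rank at most $q$ gives $\varepsilon_x\lesssim\sqrt D/\lambda$. Now apply (10) and (11).

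**Part (ii).** Lemma 5 gives $\varepsilon_x\lesssim\varepsilon_*$. To improve the degree estimates, we use the pairs within $R$, which have not been used in that run.

Write $S=\sum_mX_{m,ij}=S_f+S_p$, where $S_f$ counts edges from fresh variables and $S_p$ counts edges from $U_{ij}$. Since $S_f$ is independent of $U_{ij}$, both counts are positive with probability $O(M\rho^2)$. Also,
$$
\mathbb P(S_f=1)=(1-\kappa)\sum_mH_{m,ij}+O(M^2\rho^2).
$$
Order the probabilities as $H_{(1)}\ge\dots\ge H_{(M)}\ge H_{(M+1)}=0$, and put $\phi(k)=k\kappa(1-\kappa)^{k-1}$. Then $\mathbb P(S_p=1)=\sum_k\phi(k)(H_{(k)}-H_{(k+1)})$. Summation by parts yields
$$
\mathbb P(S=1)=\rho\theta_i\theta_j\Phi(t_{ij})+O(M^2\rho^2),\qquad\Phi(t)=\sum_{k=1}^M\{1-\kappa+\phi(k)-\phi(k-1)\}(1+\beta t_{(k)}),
$$
where $t_{(k)}$ are the decreasing order statistics of $t=(t^1,\dots,t^M)$.

On $[-2,2]^M$, the function $\Phi$ lies between $(1-\kappa)M/2$ and $CM$. It is $2\beta M$-Lipschitz in the maximum norm. Define
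$$
\check\theta_i=\frac2{3\rho(|R|-1)}\sum_{j\in R\setminus\{i\}}\frac{1\{S_{ij}=1\}}{\Phi(\hat t_{ij})}.
$$
By Lemmas 2(a) and 5, its conditional bias is $O(\beta\varepsilon_*+M\rho+\sqrt{\ell/d})$. Its conditional variance is $O(1/(DM))$. Hence
$$
\varepsilon_\theta\lesssim(DM)^{-1/2}+\beta\varepsilon_*+1/D .
$$
Substituting into (10) and (11) proves (ii). ∎

## Appendix C. Proof of Theorem 3

The lower bound is Theorem 1(iii). For the upper bound, put $N=2^{M-3}$. We make the real sources encode $N-1$ fully persistent virtual sources.

Draw virtual memberships for $n=2,\dots,N$ independently as in Assumption 1, with offsets $(-1)^na$. Call their thresholds $\bar t^n_{ij}$. These are part of the description of the coupling. For each pair, define $V$ from $U^1_{ij}$ by (8). The event $E=\{|V|\le2\}$ has probability $4\beta\rho\theta_i\theta_j\le\min_mH_{m,ij}$.

On $E$, put $X_{2,ij}=X_{3,ij}=1$, and let $X_{4,ij},\dots,X_{M,ij}$ be the binary digits of
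$$
\#\{n:\bar t^n_{ij}\ge V\}\in\{0,\dots,N-1\}.
$$
Off $E$, use auxiliary randomness to complete each marginal probability to $H_{m,ij}$, with $X_{2,ij}X_{3,ij}=0$. This is possible because $\rho=o(1)$. The coupling is admissible.

The observer recognizes $E$ from $X_{2,ij}X_{3,ij}$. On $E$, the encoded count determines every virtual edge $1\{V\le\bar t^n_{ij}\}$. Off $E$, every virtual edge equals $X_{1,ij}$. The observer thus reconstructs the fully persistent model with $N$ networks.

By Theorem 2(iii), the membership risk averaged over the virtual memberships is $O(\psi(N))$. Some fixed choice of them achieves this bound. Finally, $\psi(N)\asymp\psi(2^M)$. ∎

## References

Anderson, J., Goyal, N. and Rademacher, L. (2013). Efficient learning of simplices. *COLT*.

Avrachenkov, K., Dreveton, M. and Leskelä, L. (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

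Glasserman, P. and Yao, D. D. (1992). Some guidelines and guarantees for common random numbers. *Management Science* 38.

Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory* 39.

He, Y., Qin, K. and Tang, H. (2026). Transfer learning for degree-corrected mixed membership network models. arXiv:2604.19152.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jin, J., Ke, Z. T. and Luo, S. (2024). Mixed membership estimation for social networks. *Journal of Econometrics* 239.

Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics* 43.

Li, Z., Qin, K., He, Y., Zhou, W. and Zhang, X. (2024). Knowledge transfer across multiple principal component analysis studies. arXiv:2403.07431.

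Ma, Z., Gao, C., Ma, R. and Duan, R. (2026). Transfer learning for singular subspace estimation: minimax optimality and principal-angle penalization. arXiv:2612.12296.

Pamfil, A. R., Howison, S. D. and Porter, M. A. (2019). Inference of edge correlations in multilayer networks. arXiv:1908.03875.

Pantazis, K., Athreya, A., Arroyo, J., Frost, W. N., Hill, E. S. and Lyzinski, V. (2020). The importance of being correlated: implications of dependence in joint spectral inference across multiple networks. arXiv:2008.00163.

Park, T. and Arroyo, J. (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

Shi, D., Zhang, H., Wang, T. and Wang, J. (2026). A multilayer probit network model for community detection with dependent edges and layers. arXiv:2601.09161.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

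Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics* 43.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
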